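# MINIMAX REGRET FOR ONLINE CONTROL OF SCALAR FOURIER DYNAMICS: A CONTINUUM OF EXPONENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) obtains cumulative regret $\widetilde O(\sqrt H)$ for a scalar system with unknown analytic Fourier drift, input gain and noise variance. We determine the minimax rate for this model in three regimes. All results hold when the state cost is small relative to the input cost, and the first two need only quadratic growth of the Bellman residual. If the reference feedback in the cost is contracting, the minimax regret has order $\log^2H$. If the reference gain is zero, the open-loop slope is an integer and the drift is small enough, it is $H^{\min\{r/\nu,\,1/3\}+o(1)}$. Here $\nu$ is the decay rate of the Fourier coefficients, and $r$ is the largest half-width, over the model class, of the strip in which the optimal feedback is holomorphic. With bounded inputs, $1/3$ becomes $1/2$, and every number in $(0,1/2]$ occurs as a local minimax exponent. If the reference gain is nonzero and its feedback is expanding, the minimax regret is linear.

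## 1 INTRODUCTION

This paper asks how small the regret can be when one controls

$$x_{t+1}=ax_t+g(x_t)+bu_t+w_t,\qquad g(x)=\sum_{\ell\ge1}\alpha_\ell\sin \ell x,\qquad |\alpha_\ell|\le Ae^{-\nu\ell},\tag{1}$$

along one trajectory of length $H$, with stage cost

$$q(1-\cos x_t)+\mu\,\psi(u_t-kx_t),\qquad \psi(v)=\sqrt{1+v^2}-1.\tag{2}$$

The drift $g$, the gain $b$ and the variance of the Gaussian noise $w_t$ are unknown. This is the infinite-dimensional example of Anonymous (2026, Appendix D.2), which we call the source paper. Earlier work leaves three questions open.

**(i) Optimality of the square-root rate.** Proposition 4 of the source paper gives cumulative regret $\widetilde O(\sqrt H)$, with no lower bound.

**(ii) Rates between logarithmic and square-root.** In structured LQR, the local minimax regret is bounded, logarithmic or of order $\sqrt H$ (Liu, 2026a). In parametric episodic nonlinear control, a persistently exciting optimal policy gives polylogarithmic regret (Wang et al., 2025). Neither criterion gives a rate when excitation decays as the sieve grows.

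**(iii) The role of the reference gain.** The hypotheses of the source paper tie $k$ to a stabilizing gain. They leave open what is possible for other $k$.

We answer these questions for small $q/\mu$, in three regimes defined in Section 2.

- **Stable regime.** When $u=kx$ is contracting, the rate improves to $\log^2H$ and no further (Theorem 1).
- **Resonant regime.** When $k=0$, $a$ is an integer and the drift is small enough, the nearest complex singularity of the optimal feedback determines the regret exponent (Theorem 2). One algorithm attains the local exponent at every model. Every exponent in $(0,1/3]$ occurs, and with bounded inputs every exponent in $(0,1/2]$ occurs (Corollary 1).
- **Explosive regime.** When $k\ne0$ and $|a+bk|>1$, the minimax regret is linear, even if $g=0$ and only $b$ is unknown (Theorem 3).

The resonant case is the main result, and its mechanism is simple. The optimal feedback is then odd and periodic, so a change in $b$ can be hidden by a change in $g$. The envelope in (1) permits this only up to frequency $L\approx\log H/(2\nu)$. If the nearest singularity of the feedback is at distance $r$ from the real axis, the part that cannot be hidden has size about $e^{-rL}$. Closed-loop data therefore determine $b$ with squared error about $H^{r/\nu-1}$. The main difficulty is to show that this Fourier tail is never much smaller than $e^{-rL}$, uniformly over nearby models (Proposition 1).

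Appendix A.2 discusses earlier work and the origin of the tools.

## 2 PRELIMINARIES

Further notation is in Appendix A.1. The learner knows $a\ge1$, $k\in\mathbb R$, $q,\mu,A,\nu>0$, $0<b_-<b_+$ and $0<\sigma_-\le\sigma_+$. Let $\Theta$ be the set of $\theta=(g,b,\sigma)$ with $g$ as in (1), $b\in[b_-,b_+]$ and $\sigma\in[\sigma_-,\sigma_+]$. It is compact in the metric

$$d(\theta,\tilde\theta)=\|g-\tilde g\|+|b-\tilde b|+|\sigma-\tilde\sigma|,\qquad \|f\|^2=\frac1\pi\int_{-\pi}^{\pi}f^2 .$$

The variables $x_0\sim\mathcal N(0,1)$ and $w_t\sim\mathcal N(0,\sigma^2)$ are independent, and $x_t\in\mathbb R$ is observed exactly.

For a causal, possibly randomized policy $\pi$, let $\mathrm{Reg}_H(\pi,\theta)$ be its expected total cost over $H$ steps, minus that of the optimal finite-horizon controller that knows $\theta$. This is $H$ times the average regret of the source paper. For $\mathcal O\subseteq\Theta$, set

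$$\mathfrak R_H(\mathcal O)=\inf_\pi\sup_{\theta\in\mathcal O}\mathrm{Reg}_H(\pi,\theta).$$

The three regimes are:

- **(S) Stable:** $\rho:=\max_b|a+bk|+A\sum_\ell \ell e^{-\nu\ell}<1$. This forces $k\ne0$.
- **(R) Resonant:** $k=0$, $a$ is an integer, and $A\sum_\ell \ell e^{-\nu\ell/2}<a$.
- **(E) Explosive:** $k\ne0$ and $\min_b|a+bk|>1$.

Write $v_t=u_t-kx_t$, $F_\theta(x)=(a+bk)x+g(x)$ and $G_\sigma f(z)=\mathbb Ef(z+w_0)$. In (S) and (R), Lemma 1 provides a solution of the Bellman equation

$$\begin{gathered}J_\theta+V_\theta(x)=q(1-\cos x)+\min_vQ_\theta(F_\theta(x),v),\\ Q_\theta(y,v)=\mu\psi(v)+W_\theta(y+bv),\qquad W_\theta=G_\sigma V_\theta.\end{gathered}\tag{3}$$

All minimizers of $Q_\theta(y,\cdot)$ are bounded by a constant $\bar v\ge1$. Let $\mathsf h(s)=\min\{s^2,|s|\}$.

**Assumption 1.** There is $c_0>0$ such that, for all $\theta\in\Theta$ and $y\in\mathbb R$, some $U_\theta(y)$ satisfies

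$$Q_\theta(y,v)-Q_\theta(y,U_\theta(y))\ge c_0\,\mathsf h(v-U_\theta(y))\qquad\text{for all }v\in\mathbb R.$$

**Remark 1.** Lemma 1 verifies Assumption 1 whenever $q/\mu$ is small. It is a stationary counterpart, uniform over $\Theta$, of the growth condition in (83) of the source paper. Regime (S) is that paper's contraction condition (80), with $k$ as the stabilizing gain.

The optimal stationary feedback is $u=kx+v_\theta(x)$, where $v_\theta=U_\theta\circ F_\theta$. In (R), the function $v_\theta(x)=\sum_\ell\beta_\ell(\theta)\sin\ell x$ is real analytic. With $S_r=\{x\in\mathbb C:|\mathrm{Im}\,x|<r\}$, define

$$r(\theta)=\sup\{r\le\nu/2: v_\theta\text{ extends holomorphically to }S_r\},\qquad \tau_L(\theta)^2=\sum_{\ell>L}\beta_\ell(\theta)^2 .$$

In (R), we also allow the learner to be restricted to $|u_t|\le B$, for a fixed $B\in[\bar v,\infty]$. Put

$$\bar\gamma=\begin{cases}1/3,&B=\infty,\\1/2,&B<\infty,\end{cases}\qquad\qquad \gamma(\theta)=\min\{r(\theta)/\nu,\ \bar\gamma\}.$$

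The following policy, denoted $\pi^{\mathrm A}$, does not need to know $H$. It uses exact solutions of (3).

**Algorithm 1 (tail-tested certainty equivalence).** Start from any $\hat\theta\in\Theta$, and write $y_t=x_{t+1}-ax_t$. For $n=2,4,8,\dots$, set $L=\lceil\log n/(2\nu)\rceil$ and run one epoch:

1. `Probe` only in (R), and only if $\tau_L(\hat\theta)^2<n^{-\bar\gamma}\log n$. If $B=\infty$, apply the input $n^{1/3}$ once. Otherwise apply $\lceil\sqrt n\rceil$ independent random signs. Compute $\check b=\sum u_ty_t/\sum u_t^2$ over these steps.
2. `Deploy` $u_t=kx_t+v_{\hat\theta}(x_t)$ for $n+1$ steps.
3. `Fit` $y_t$ on $(\sin x_t,\dots,\sin Lx_t,u_t)$ by least squares over the last $n$ steps. After a probe, hold the last coefficient at $\check b$. Estimate $\sigma$ by the root mean square residual, and $\alpha_\ell$ by zero for $\ell>L$.
4. `Clip` each estimate to its allowed interval to obtain the new $\hat\theta$.

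## 3 THEORETICAL RESULTS

We begin with the regime that corresponds to the source paper.

**Theorem 1.** *In regime (S), under Assumption 1, $\sup_\theta\mathrm{Reg}_H(\pi^{\mathrm A},\theta)\le C\log^2H$ for $H\ge2$. For every nonempty open $\mathcal O\subseteq\Theta$,*

$$\mathfrak R_H(\mathcal O)\asymp\log^2H .$$

In the resonant regime, $\tau_L$ measures the excitation that the optimal feedback supplies. The next result bounds it from below.

**Proposition 1.** *In regime (R), under Assumption 1, the function $r$ is positive and continuous on $\Theta$. If $r(\theta)<\nu/2$ and $\varsigma>r(\theta)$, there are $L_0$ and a neighborhood $\mathcal U$ of $\theta$ such that*

$$\tau_L(\tilde\theta)\ge e^{-\varsigma L}\qquad\text{for all }\tilde\theta\in\mathcal U,\ L\ge L_0 .\tag{4}$$

**Theorem 2.** *In regime (R), under Assumption 1, the following hold.*

*(a) For every $\epsilon>0$, $\theta\in\Theta$ and $H\ge1$,*

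$$\mathrm{Reg}_H(\pi^{\mathrm A},\theta)\le\min\{C_\epsilon H^{\gamma(\theta)+\epsilon},\,CH^{\bar\gamma}\}.$$

*(b) For every nonempty open $\mathcal O\subseteq\Theta$,*

$$\lim_{H\to\infty}\frac{\log\mathfrak R_H(\mathcal O)}{\log H}=\sup_{\theta\in\mathcal O}\gamma(\theta).$$

*If $B=\infty$ and $r>\nu/3$ somewhere in $\mathcal O$, then $\mathfrak R_H(\mathcal O)\asymp H^{1/3}$.*

Since $\gamma$ is continuous, shrinking $\mathcal O$ to $\theta$ identifies $\gamma(\theta)$ as the local minimax exponent.

**Corollary 1.** *Fix $k=0$, an integer $a\ge1$, the ranges of $b$ and $\sigma$, and a sufficiently small $q/\mu$. Let $\theta_0=(0,b,\sigma)$. For every $\gamma_0\in(0,\bar\gamma]$, there are $A,\nu$ such that (R) and Assumption 1 hold and $\gamma(\theta_0)=\gamma_0$.*

**Remark 2.** If $r(\theta)<\nu/2$, then $\tau_L(\theta)>0$ for every $L$. The optimal policy thus excites every finite sieve, and the local minimax regret is nevertheless polynomial. The cap $1/3$ arises because a probe of size $M$ costs order $M$ under (2), but carries information of order $M^2$.

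**Theorem 3.** *In regime (E), if $q/\mu$ is sufficiently small, then $\mathfrak R_H(\Theta)\asymp H$. The lower bound holds even when the learner knows $\sigma$ and knows that $g=0$.*

**Remark 3.** With unrestricted inputs, $\sqrt H$ is the minimax rate in none of these cases. The regimes are not exhaustive. For example, we do not treat $k=0$ with noninteger $a$, or the gains between (S) and (E). We also leave open the subpolynomial factor in Theorem 2(b).

The proofs are in Appendix C.

## A NOTATION AND LITERATURE

### A.1 Notation

The positive constants $c,C$ may change from line to line. They depend on the known quantities and on $c_0$. In lower bounds, they may also depend on $\mathcal O$ and the target exponent. The symbol $\asymp$ means equality up to such constants for large $H$. Periodic means $2\pi$-periodic. We put $\langle x\rangle=1+|x|$ in (S) and $\langle x\rangle=1$ in (R).

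For every $m\in\mathbb R$, the density of $m+w_0$ modulo $2\pi$ lies between two positive constants that depend only on $\sigma_\pm$. Hence, for periodic $f$,

$$c\|f\|^2\le\mathbb Ef(m+w_0)^2\le C\|f\|^2.\tag{5}$$

### A.2 Related work

**Fast rates in adaptive control.** Cassel et al. (2020) and Jedra & Proutiere (2022) obtain polylogarithmic regret for LQR with a known state matrix and a nondegenerate optimal gain. The upper bound in Theorem 1 carries their idea over to infinitely many parameters. Lale et al. (2024) obtain fast rates for smooth nonlinear systems when every candidate policy identifies the model. Liu (2026a) and Vignola et al. (2026) separate logarithmic from square-root regret by controller identifiability, and Liu (2026b) studies minimax LQG rates on fixed parameter sets. These last three works concern linear systems with finitely many parameters.

**Tools.** Perturbations that are invisible in closed loop appear in Polderman (1986), Simchowitz & Foster (2020) and Ziemann & Sandberg (2022). We truncate such a perturbation in frequency. Measuring information after removing a nuisance function is standard in semiparametric statistics (Robinson, 1988), as are modulus arguments (Donoho & Liu, 1991). The risk $\log n/n$ for analytic functions is classical (Golubev et al., 1996). Lemma 3 adapts the weighted contraction of Hairer & Mattingly (2011). Theorem 3 builds on the fact that estimation error never becomes negligible when predicting an explosive autoregression (Fuller & Hasza, 1981).

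For a single function with algebraic singularities, a bound like (4) follows from Darboux's method. Our uniform version is in the spirit of Ostrowski's overconvergence theorem and Pólya (1933).

## B AUXILIARY RESULTS

This appendix concerns regimes (S) and (R).

### B.1 The Bellman equation

**Lemma 1.** *Equation (3) has a solution with $J_\theta\ge0$ and $V_\theta(0)=0$, where $V_\theta$ is even, $C$-Lipschitz, and periodic in (R). All minimizers of $Q_\theta(y,\cdot)$ lie in a fixed interval $[-\bar v,\bar v]$, and $W_\theta''\not\equiv0$. Assumption 1 holds if $q/\mu$ is below a positive threshold. In (R), this threshold depends only on $b_+$ and $\sigma_\pm$.*

*Proof.* For a discount factor $\delta<1$, consider the map

$$V\mapsto q(1-\cos)+M\circ F_\theta,\qquad M(y)=\inf_v\{\mu\psi(v)+\delta G_\sigma V(y+bv)\}.$$

It is a contraction on bounded continuous functions. It preserves evenness and, in (R), periodicity. Its fixed point $V$ takes values in $[0,2q/(1-\delta)]$. The substitution $z=y+bv$ shows that $M$ is $(\mu/b)$-Lipschitz, so $V$ is $C$-Lipschitz uniformly in $\delta$.

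In (R), the oscillation of $V$ is therefore bounded. In (S), we have $|V(x+bv)-V(x)|\le2q+\rho\mu|v|$. Since $\psi(v)\ge|v|-1$, comparison with $v=0$ confines the infimum to a fixed interval in both cases. Subtract $V(0)$ and let $\delta\to1$ along a subsequence. By Arzelà–Ascoli, we obtain a solution of (3) with the same bounds.

If $W_\theta$ were affine, it would be constant by evenness. Then (3) would give $V_\theta=q(1-\cos)$, whose Gaussian convolution is not constant.

In (S), equation (3) gives $\mathrm{Lip}\,V_\theta\le q+\rho\,\mathrm{Lip}\,V_\theta$. In (R), the density bound of Appendix A.1 gives $\mathrm{osc}\,V_\theta\le2q+(1-c)\,\mathrm{osc}\,V_\theta$. Thus $|W_\theta'|+|W_\theta''|\le Cq$, where in (R) the constant depends only on $\sigma_\pm$. For small $q/\mu$, both $b|W_\theta'|$ and $b^2|W_\theta''|$ are at most $\mu/4$. Then $\partial_v^2Q_\theta\ge\mu/10$ for $|v|\le1$, and $\mathrm{sgn}(v)\,\partial_vQ_\theta\ge\mu/3$ for $|v|\ge1$. This implies Assumption 1. □

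We impose Assumption 1 from now on. The minimizer $U_\theta(y)$ is unique, hence continuous, and $\partial_v^2Q_\theta\ge2c_0$ there. By the implicit function theorem, $U_\theta$ is real analytic. With $W_\theta$ evaluated at $y+bU_\theta(y)$,

$$\mu\psi'(U_\theta)+bW_\theta'=0,\qquad U_\theta'=-\frac{bW_\theta''}{\mu\psi''(U_\theta)+b^2W_\theta''}.\tag{6}$$

Each derivative of $W_\theta$ of positive order is uniformly bounded, and hence so are $U_\theta'$ and $U_\theta''$. Also, $U_\theta$ is odd and nonconstant.

**Lemma 2.** *Let $Y_\theta=\sum_{t<H}\mathsf h(v_t-v_\theta(x_t))$. Every policy satisfies $\mathrm{Reg}_H\ge c\,\mathbb E_\theta Y_\theta-C$. Moreover, $\mathrm{Reg}_H\le C\,\mathbb E_\theta Y_\theta+C$ in (R), and also in (S) if $|v_t|\le\bar v$ for all $t$.*

*Proof.* We may assume that each $\mathbb E|v_t|$ is finite. Let $D_t=Q_\theta(F_\theta(x_t),v_t)-\min_vQ_\theta(F_\theta(x_t),v)$. It lies between two constant multiples of $\mathsf h(v_t-v_\theta(x_t))$. By (3), the expected cost equals

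$$HJ_\theta+\mathbb E[V_\theta(x_0)-V_\theta(x_H)]+\mathbb E\sum_tD_t .$$

The middle term is bounded in (R), and in (S) when $|v_t|\le\bar v$.

For a general policy in (S), iterate (3) $j$ times with $v=0$. This gives $V_\theta(x)\le2qj+C+C\rho^j|x|$. Since $\mathbb E|x_H|\le C+C\,\mathbb EY_\theta$, a large fixed $j$ yields $\mathbb EV_\theta(x_H)\le C+\frac12\mathbb E\sum_tD_t$.

Thus every policy costs at least $HJ_\theta-C+c\,\mathbb EY_\theta$. The stationary feedback costs at most $HJ_\theta+C$. The optimal cost is therefore $HJ_\theta+O(1)$, and both claims follow. □

### B.2 Dependence on the model

**Lemma 3.** *Let $\Delta$ be Lipschitz, and periodic in (R). Let $e=e_0+\epsilon\langle\cdot\rangle$, where $e_0\ge0$ is periodic and $\|e_0\|\le\epsilon$. Suppose there is a constant $J$ such that each $x$ admits $v^\pm(x)\in[-\bar v,\bar v]$ with*

$$G_\sigma\Delta(F_\theta(x)+bv^-(x))-e(x)\le\Delta(x)+J\le G_\sigma\Delta(F_\theta(x)+bv^+(x))+e(x).$$

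*Then $|(G_\sigma\Delta)'(z)|+|(G_\sigma\Delta)''(z)|\le C\epsilon\langle z\rangle$.*

*Proof.* Fix $x,\tilde x$. Take Gaussians $X,\tilde X$ of variance $\sigma^2$, with means $F_\theta(x)+bv^+(x)$ and $F_\theta(\tilde x)+bv^-(\tilde x)$. Couple them maximally, modulo $2\pi$ in (R), and let $\mathcal E$ be the event that the coupling fails. We first find a weight $\Omega$ and a constant $\lambda<1$ with

$$\mathbb E[\Omega(X,\tilde X)\mathbf 1_{\mathcal E}]\le\lambda\,\Omega(x,\tilde x).$$

In (R), take $\Omega=1$. In (S), put $s=|x|+|\tilde x|$, so that $\mathbb E(|X|+|\tilde X|)\le\rho s+C_1$. For $s\le s_0:=2C_1/(1-\rho)$, we have $\mathbb P(\mathcal E)\le1-p$ for a constant $p>0$. Take $\Omega=1+\eta s$ with $\eta=p/(2C_1)$. The left side is at most $1-p/2+\eta\rho s$ for $s\le s_0$, and at most $1+\eta s(1+\rho)/2$ for $s\ge s_0$. This gives $\lambda<1$.

Let $N$ be the supremum of $[\Delta(x)-\Delta(\tilde x)-e(x)-e(\tilde x)]_+/\Omega(x,\tilde x)$, which is finite. The hypothesis and (5) give

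$$\Delta(x)-\Delta(\tilde x)-e(x)-e(\tilde x)\le\mathbb E[(\Delta(X)-\Delta(\tilde X))\mathbf 1_{\mathcal E}]\le(\lambda N+C\epsilon)\,\Omega(x,\tilde x).$$

Hence $N\le C\epsilon$. Choose $\tilde x\in[-\pi,\pi]$ with $e_0(\tilde x)\le\epsilon$. Then $|\Delta(x)-\Delta(\tilde x)|\le e_0(x)+C\epsilon\langle x\rangle$. Convolving with the first two derivatives of the Gaussian density, which integrate to zero, proves the claim. □

**Lemma 4.** *Let $d=d(\theta,\tilde\theta)$. Each of $W'$, $W''$, $U$ and $U'$ differs between the two models by at most $Cd\langle\cdot\rangle$. Consequently,*

$$|v_\theta(x)-v_{\tilde\theta}(x)|\le C\big(|g(x)-\tilde g(x)|+d\langle x\rangle\big).\tag{7}$$

*Proof.* Put $\Delta=V_\theta-V_{\tilde\theta}$. For $|v|\le\bar v$, the Lipschitz bound on $V_{\tilde\theta}$ gives

$$Q_\theta(F_\theta(x),v)-Q_{\tilde\theta}(F_{\tilde\theta}(x),v)=G_\sigma\Delta(F_\theta(x)+bv)+O\big(|g(x)-\tilde g(x)|+d\langle x\rangle\big).$$

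By (3), $\Delta(x)+J_\theta-J_{\tilde\theta}$ lies between the values of the left side at $v_\theta(x)$ and at $v_{\tilde\theta}(x)$. So Lemma 3 applies with $\epsilon=Cd$. The first two derivatives of $(G_\sigma-G_{\tilde\sigma})V_{\tilde\theta}$ are $O(d)$. This proves the bounds for $W'$ and $W''$.

For $U=U_\theta(y)$ and $\tilde U=U_{\tilde\theta}(y)$, we then have

$$c_0\mathsf h(\tilde U-U)\le(Q_\theta-Q_{\tilde\theta})(y,\tilde U)-(Q_\theta-Q_{\tilde\theta})(y,U)\le Cd\langle y\rangle|\tilde U-U| .$$

As $|\tilde U-U|\le2\bar v$, the bound for $U$ follows. Equation (6) gives the bound for $U'$. Finally, (7) follows because $U'$ is bounded. □

### B.3 Singularities of the optimal feedback

Assume (R) and drop the subscript $\theta$. The function $F$ is holomorphic in $S_\nu$, and the last condition in (R) gives $F'\ne0$ in $S_{\nu/2}$. The function

$$s(z):=-\frac b\mu W'(z)=\sum_{n\ge1}s_n\sin nz,\qquad |s_n|\le Ce^{-\sigma_-^2n^2/2},\tag{8}$$

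is entire and nonconstant. Put $z(x)=F(x)+bv(x)$ and $\eta(x)=\sqrt{1+v(x)^2}$. By (6),

$$\eta^2-v^2-1=0,\qquad v-\eta\,s(F(x)+bv)=0.\tag{9}$$

**Lemma 5.** *If $r=r(\theta)<\nu/2$, then $v$ has a branch point $x_*$ with $\mathrm{Im}\,x_*=r$. That is, $v$ continues from $S_r$ to the universal cover $\mathcal X$ of a small punctured disc about $x_*$, and one turn around $x_*$ changes it.*

*Proof.* By (9), $z(x)$ is a zero of

$$\Psi(x,z)=(z-F(x))^2(1-s(z)^2)-b^2s(z)^2 .$$

Let $\mathcal D=S_{\nu/2}\cap\{|\mathrm{Re}\,x|<2\pi\}$, on which $F$ is bounded. We construct a rectangle $\mathcal R\ni0$ such that $\Psi\ne0$ on $\mathcal D\times\partial\mathcal R$.

Write $s(z)=\Phi(e^{-iz})-\Phi(e^{iz})$, where $\Phi(\zeta)=\frac i2\sum s_n\zeta^n$. By (8), $\Phi$ is entire of order zero. Wiman's theorem states that a nonconstant entire function of order less than $1/2$ satisfies $\limsup_{R\to\infty}\min_{|\zeta|=R}|\Phi(\zeta)|=\infty$ (Boas, 1954, Chapter 3). Hence $|s|\ge2$ on the lines $\mathrm{Im}\,z=\pm h$ for arbitrarily large $h$. A zero of $\Psi$ on these lines must satisfy $|z-F(x)|\le2b$, so there is none when $h$ is large. Fix such an $h$.

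Choose a vertical segment between the two lines on which $s^2\ne1$. The function $s^2/(1-s^2)$ is uniformly bounded on all its $2\pi\mathbb Z$-translates. Two distant translates, one on each side, therefore complete the rectangle.

By the argument principle, the zeros of $\Psi(x,\cdot)$ in $\mathcal R$ are the roots of a monic polynomial with coefficients holomorphic in $\mathcal D$. The roots of such a polynomial continue analytically along every path that avoids a certain discrete subset of $\mathcal D$ (Forster, 1981, §8). Since $z(0)=0$ and $z(x)$ cannot cross $\partial\mathcal R$, the function $z(x)$ is one of these roots.

The roots are bounded. So, at each point with $\mathrm{Im}\,x=r$ and $|\mathrm{Re}\,x|\le\pi$, the function $v=(z-F)/b$ either extends holomorphically or branches. If it extended at all these points, compactness, periodicity and oddness would extend it to a wider strip. This contradicts the definition of $r$. □

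**Lemma 6.** *Let $\theta_j\to\theta$. On each compact subset of $S_{r(\theta)}$, and of $\mathcal X$ when it is defined, $v_{\theta_j}$ continues holomorphically for large $j$ and converges uniformly to $v_\theta$.*

*Proof.* Wherever $v$ continues, $\eta=v/s(z)$ is meromorphic with holomorphic square $1+v^2$. Hence $\eta$ is holomorphic and (9) persists. In particular, $\eta^2(1-s(z)^2)=1$, so $\eta\ne0$.

The Jacobian determinant of (9) with respect to $(v,\eta)$ is $-2\eta^{-1}(1-b\eta^3s'(z))$. Differentiating $v/\eta=s(z)$ gives

$$(1-b\eta^3s'(z))\,v'=\eta^3s'(z)\,F'.$$

If the determinant vanished, this identity would give $F'=0$, which is impossible in $S_{\nu/2}$.

By (1), (8) and Lemma 4, the equations (9) for $\theta_j$ converge locally uniformly to those for $\theta$. Over a compact set, the implicit function theorem therefore gives, for large $j$, a unique solution in a fixed small tube around $(v,\eta)$. This solution is holomorphic and converges to $(v,\eta)$. By (7) and uniqueness, it agrees with $v_{\theta_j}$ on the real axis. Uniqueness also matches the solutions over $\mathcal X$ and $S_{r(\theta)}$ where these overlap. □

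## C MATHEMATICAL PROOFS

### C.1 Proof of Proposition 1

A periodic real analytic function extends to a strip, so $r>0$. Lemma 6 shows that $r$ is lower semicontinuous. Inequality (4) implies $r(\tilde\theta)\le\varsigma$, which gives upper semicontinuity. It remains to prove (4).

Suppose that $\theta_j\to\theta$, $L_j\to\infty$ and $\tau_{L_j}(\theta_j)<e^{-\varsigma L_j}$. Let $p_j$ be the Fourier sum of $v_{\theta_j}$ of degree $L_j$. We show that the single-valued functions $p_j$ converge to two different branches of $v_\theta$.

Put $r=r(\theta)$, $\kappa=\varsigma/r>1$ and $\xi=x-x_*$. On $\mathcal X$, let $-\pi<\arg\xi<0$ be the part lying in the strip. Take the punctured disc to have radius $3\varrho_0$ and to lie in $0<\mathrm{Im}\,x<\nu/2$. Define the subharmonic functions

$$h_j=L_j^{-1}\log|v_{\theta_j}-p_j| .$$

**Step 1: growth bounds.** For each $r'<r$, Lemma 6 gives $|\beta_\ell(\theta_j)|\le C_{r'}e^{-r'\ell}$ for all $\ell$ and large $j$. For $y=\mathrm{Im}\,x\ge0$, it follows that $|p_j(x)|\le C_{r'}L_je^{L_j(y-r')_+}$.

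We also have $|\beta_\ell(\theta_j)|\le e^{-\varsigma L_j}$ for $\ell>L_j$. Splitting the tail at $\ell=\kappa L_j$ gives, for $0\le y<r'$,

$$|v_{\theta_j}(x)-p_j(x)|\le\kappa L_je^{\kappa L_j(y-r)}+C_{r'}\frac{e^{\kappa L_j(y-r')}}{1-e^{y-r'}} .$$

Letting $r'\uparrow r$, we obtain, uniformly on compact sets,

$$h_j\le(\mathrm{Im}\,\xi)_++o(1)\ \text{ on }\mathcal X,\qquad h_j\le\kappa\,\mathrm{Im}\,\xi+o(1)\ \text{ for }-\pi<\arg\xi<0.\tag{10}$$

**Step 2: a harmonic majorant.** Fix $0<\varrho<\varrho_0$. Write $\xi=\varrho/4+\zeta$, with $\zeta$ in the half-disc $\{\mathrm{Re}\,\zeta\ge0,\ |\zeta|\le\varrho_0\}$. Use the second bound in (10) where $\mathrm{Im}\,\zeta\le-\delta$ and the first elsewhere, and let $\delta\downarrow0$. This gives $h_j\le\min\{\mathrm{Im}\,\zeta,\kappa\,\mathrm{Im}\,\zeta\}+o(1)$ uniformly on the half-disc. Consider

$$m(\zeta)=\mathrm{Im}\,\zeta\,\Big[1+\frac{\kappa-1}\pi\Big(\frac\pi2-\arg\zeta\Big)\Big]+\frac{\kappa-1}\pi\,\mathrm{Re}\,\zeta\,\log\frac{|\zeta|}{\varrho_0}.$$

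It is harmonic, being a linear combination of $\mathrm{Im}\,\zeta$ and $\mathrm{Re}(\zeta\log(\zeta/\varrho_0))$. On the boundary of the half-disc, its last term vanishes and the bracket lies in $[1,\kappa]$. The maximum principle gives $h_j\le m+o(1)$ throughout.

On the disc $|\xi-\varrho|\le\varrho/4$, we have $\mathrm{Re}\,\zeta\ge\varrho/2$ and $|\zeta|\le\varrho$. Hence, on this disc,

$$h_j\le-\varrho K(\varrho)+o(1),\qquad K(\varrho)=\frac{\kappa-1}{2\pi}\log\frac{\varrho_0}\varrho-\kappa.\tag{11}$$

**Step 3: one turn around the branch point.** Remove this disc from the region $\{\varrho/2\le|\xi|\le2\varrho,\ -\pi\le\arg\xi\le3\pi\}$ of $\mathcal X$. On the outer boundary, $h_j\le2\varrho+o(1)$. Seen from $\varrho e^{2\pi i}$, the boundary of the disc has harmonic measure $c>0$, which is independent of $\varrho$ by scaling. Therefore

$$h_j(\varrho e^{2\pi i})\le\varrho\,(2-cK(\varrho))+o(1).$$

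Since $K(\varrho)\to\infty$ as $\varrho\to0$, this bound and (11) are both negative for every small $\varrho$ and large $j$. By Lemma 6, $p_j(x_*+\varrho)$ converges to the values of $v_\theta$ at both $\xi=\varrho$ and $\xi=\varrho e^{2\pi i}$. The two branches thus agree on an interval, contradicting Lemma 5. □

### C.2 Proof of the upper bounds in Theorems 1 and 2

Consider the epoch with parameter $n$, which starts from $\hat\theta$ and produces $\hat\theta^+$. Put $\Lambda_n=\log n$ in (S). In (R), put $\tau=\tau_L(\hat\theta)$ and $\Lambda_n=\min\{\tau^{-2}\log n,\,n^{\bar\gamma}\}$. In both cases $\Lambda_n\ge c\log n$. Steps 1–3 show that

$$\mathbb E\,d(\hat\theta^+,\theta)^2\le C\,\mathbb E\Lambda_n/n.\tag{12}$$

In (R), we argue conditionally on the history up to the start of `Deploy`.

**Step 1: the regression.** The response is linear in a vector $\varphi_t$, up to the noise $w_t$ and a bias $\delta_t$. The omitted part of $g$ contributes at most $Cn^{-1/2}$ to $|\delta_t|$. The first $L$ entries of $\varphi_t$ are the sines, and there are three cases.

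- In (S), the last entry is $u_t$.
- In (R) without a probe, the last entry is $(v_{\hat\theta}-p)(x_t)/\tau$, where $p$ is the Fourier sum of $v_{\hat\theta}$ of degree $L$. This change of variables preserves the least-squares fit. Returning to $(\alpha,b)$ multiplies errors by at most $C/\tau$. Since $v_{\hat\theta}$ is uniformly Lipschitz, $|p|\le C$, and so $|\varphi_t|^2\le L+C\tau^{-2}\le C\sqrt n$.
- After a probe, the response is $y_t-\check bu_t$, there is no last entry, and $\delta_t$ also contains $(b-\check b)u_t$. Here $\check b-b=\sum u_t(g(x_t)+w_t)/\sum u_t^2$, with sums over the probe. The terms are uncorrelated when random signs are used, so $\mathbb E(\check b-b)^2\le Cn^{\bar\gamma-1}$ for either kind of probe.

In every case $\mathbb E|\varphi_t|^2\le CL$. This uses (5) in (R), and $\sup_t\mathbb Ex_t^2\le C$ in (S).

**Step 2: the Gram matrix.** We claim that $\sum_t\varphi_t\varphi_t^\top\succeq cnI$ with probability at least $1-C/n$. Fix a unit vector $e$. Let $\mathbb E_{t-1}$ denote expectation given the history before $x_t$ is drawn. In (R), put $X_t=(e^\top\varphi_t)^2$. The features are orthonormal, so (5) gives $\mathbb E_{t-1}X_t\ge c$.

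In (S), write $e^\top\varphi_t=f(x_t)$. Choose $T\in2\pi\mathbb N$ with $|k|T\ge2\bar v+1$, and let $I=[-\pi,T+\pi]$. The last coordinate of $e$ is at most $|f(x+T)-f(x)|$ in absolute value, for every $x$. Together with Parseval's identity, this gives $\int_If^2\ge c$. Put $X_t=f(x_t)^2\mathbf 1\{x_t\in I\}$.

Sum the inequality $|x_{t+1}|\le\rho|x_t|+b\bar v+|w_t|$ over the epoch and apply Chebyshev's inequality. With probability at least $1-C/n$, at least half of the states $x_{t-1}$ lie in a fixed bounded interval. This event does not depend on $e$, and $\mathbb E_{t-1}X_t\ge c$ at those times.

In all cases, $0\le X_t\le M:=C\sqrt n$. The exponential of the partial sums of $(\frac12\mathbb E_{t-1}X_t-X_t)/M$ is therefore a supermartingale. So $\sum X_t\ge cn$, except on the exceptional event above and an event of probability $e^{-c\sqrt n}$. Take a union bound over a $1/n$-net of the sphere, which has at most $(3n)^{L+1}$ points. Moving to the nearest net point changes $\sum X_t$ by at most $2M$. This proves the claim.

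**Step 3: the estimation error.** Let $Z=\sum\varphi_tw_t$, so that $\mathbb E|Z|^2\le CnL$. On the event of Step 2, the squared coefficient error is at most

$$C\Big(n^{-2}|Z|^2+n^{-1}\sum\delta_t^2\Big).$$

The residual vector differs from $(w_t)$ by the projection of $(w_t)$ onto the regressors and by a projection of $(\delta_t)$. Hence the same quantity bounds the squared difference between the estimate of $\sigma$ and $(n^{-1}\sum w_t^2)^{1/2}$. The latter estimates $\sigma$ with mean squared error $O(1/n)$. Clipping only reduces errors, and the failure event contributes $O(1/n)$ because $\Theta$ is bounded. This proves (12).

**Step 4: summing the epochs.** A probe contributes $O(n^{\bar\gamma})$ to $Y_\theta$, and it occurs only when $\Lambda_n=n^{\bar\gamma}$. The first deployed step contributes $O(1)$. By (5) and (7), the remaining steps contribute at most $C+Cn\,\mathbb E\,d(\hat\theta,\theta)^2$ in expectation. In (S), this uses that the conditional mean of $\sum\langle x_t\rangle^2$ is at most $C(n+x^2)$ when the epoch starts at $x$. Lemma 2 and (12) now give

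$$\mathrm{Reg}_H(\pi^{\mathrm A},\theta)\le C\sum_{n=2^i\le2H}\mathbb E\Lambda_n .$$

This is $O(\log^2H)$ in (S) and $O(H^{\bar\gamma})$ in (R).

Finally, suppose that $\gamma(\theta_0)<\bar\gamma$ and $\varsigma>r(\theta_0)$. Let $\mathcal U$ be the neighborhood of $\theta_0$ from Proposition 1. For $\theta$ in a smaller neighborhood, (12) and Markov's inequality give $\mathbb P(\hat\theta\notin\mathcal U)\le C_\varsigma n^{\bar\gamma-1}$. Since $\bar\gamma\le1/2$,

$$\mathbb E\Lambda_n\le C_\varsigma\big(e^{2\varsigma L}\log n+n^{2\bar\gamma-1}\big)\le C_\varsigma n^{\varsigma/\nu}\log n .$$

Take $\varsigma=r(\theta_0)+\epsilon\nu/3$. Near points with $\gamma(\theta_0)=\bar\gamma$, use the bound $O(H^{\bar\gamma})$ instead. Continuity of $\gamma$ and a finite cover of $\Theta$ yield Theorem 2(a). □

### C.3 Proof of the lower bound in Theorem 1

**Step 1: the feedback reveals the coefficients.** Choose $\theta_0\in\mathcal O$ with $a+bk\ne0$. Then $F_{\theta_0}$ maps onto $\mathbb R$, so the analytic function $U_{\theta_0}'\circ F_{\theta_0}$ is not identically zero. Choose a smooth $\chi$, compactly supported in $(0,\pi)$, with $\int\chi\,U_{\theta_0}'(F_{\theta_0})=4$. Define

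$$T_\ell(\theta)=\int\chi(x)\,v_\theta(x)\sin\ell x\,dx .$$

Let $\Theta_0$ consist of the models that differ from $\theta_0$ only in the coefficients $\alpha_\ell$ with $\ell\ge\ell_0$. For large $\ell_0$, we have $\Theta_0\subseteq\mathcal O$. Suppose that $\tilde\theta\in\Theta_0$ is obtained from $\theta\in\Theta_0$ by adding $\delta>0$ to $\alpha_\ell$. Then

$$v_{\tilde\theta}(x)-v_\theta(x)=\delta\sin(\ell x)\,U_{\tilde\theta}'(F_\theta(x))+O(\delta^2)+(U_{\tilde\theta}-U_\theta)(F_\theta(x)).$$

By Lemma 4, the last term is $O(\delta)$ in $C^1[0,\pi]$. After integration by parts, it contributes $O(\delta/\ell)$ to $T_\ell(\tilde\theta)-T_\ell(\theta)$. By Lemma 4 and the Riemann–Lebesgue lemma, the other terms contribute $(2+o(1))\delta$, uniformly as $\ell_0\to\infty$. Fix $\ell_0$ so large that $T_\ell(\tilde\theta)-T_\ell(\theta)\ge\delta$ always holds.

**Step 2: a testing bound at each time.** Give the free coefficients independent uniform priors on their ranges. We may assume that the policy is deterministic. Let $\mathbb P$ and $\mathbb E$ include the prior, and put $m_t=\mathbb E\,\mathsf h(v_t-v_\theta(x_t))$, which we may assume finite. The dynamics give

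$$\mathbb E(|x_{t-1}|+|v_{t-1}|)\le C_1\Big(1+\sum_{i<t}\rho^{t-i}m_i\Big).$$

Hence the event $\mathcal E_t=\{|x_{t-1}|+|v_{t-1}|\le2C_1\}$ has probability at least $\frac12-\sum_{i<t}\rho^{t-i}m_i$.

Given $x_0,\dots,x_{t-1}$, the action $v_t$ is a function of $x_t$. Clip this function to $[-\bar v,\bar v]$, and substitute it for $v_\theta$ in $T_\ell$ to obtain an estimator $\hat T_\ell$. On $\mathcal E_t$, the conditional density of $x_t$ is bounded below on $[0,\pi]$. Bessel's inequality gives

$$m_t\ge c\sum_\ell\mathbb E\,R_\ell(\theta),\qquad R_\ell(\theta)=\mathbb E_\theta\big[\mathbf 1_{\mathcal E_t}(\hat T_\ell-T_\ell(\theta))^2\big].$$

Take $\delta=\sigma/(4\sqrt t)$. The laws of $x_0,\dots,x_{t-1}$ under $\theta$ and $\tilde\theta$ have relative entropy at most $1/32$, hence total variation distance at most $1/8$. By Step 1,

$$R_\ell(\theta)+R_\ell(\tilde\theta)\ge\tfrac12\delta^2\big(\mathbb P_\theta(\mathcal E_t)-\tfrac18\big).$$

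If $\delta\le Ae^{-\nu\ell}/4$, the shift stays in $\Theta_0$ with prior probability at least $7/8$. Averaging gives $\mathbb ER_\ell(\theta)\ge\frac14\delta^2(\mathbb P(\mathcal E_t)-\frac14)$. For large $t$, there are at least $c\log t$ such indices $\ell\ge\ell_0$. Therefore

$$m_t\ge c\,\frac{\log t}t\Big(\frac14-\sum_{i<t}\rho^{t-i}m_i\Big).$$

Summing gives $\sum_{t<H}m_t\ge c\log^2H-C\sum_{t<H}m_t$ for large $H$. Lemma 2 completes the proof. □

### C.4 Proofs of Theorem 2(b) and Corollary 1

Let $0<\gamma_1\le\bar\gamma$, and suppose that $r>\varsigma:=\gamma_1\nu$ somewhere in $\mathcal O$. In view of part (a), it suffices to prove $\mathfrak R_H(\mathcal O)\ge cH^{\gamma_1}$ for large $H$. By continuity of $r$, we can choose $\theta\in\mathcal O$ with $r(\theta)>\varsigma$, $b<b_+$ and $\sup_\ell|\alpha_\ell|e^{\nu\ell}<A$.

**Step 1: the alternative model.** Let $L=\lceil\log H/(2\nu)\rceil$, and let $p$ be the Fourier sum of $v_\theta$ of degree $L$. For a small constant $\epsilon_0$, set

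$$\epsilon=\epsilon_0H^{(\gamma_1-1)/2},\qquad K=H\epsilon^2=\epsilon_0^2H^{\gamma_1},\qquad\tilde\theta=(g-\epsilon p,\ b+\epsilon,\ \sigma).$$

The constants below do not depend on $\epsilon_0$. Since $|\beta_\ell(\theta)|\le Ce^{-\varsigma\ell}$,

$$\max_{\ell\le L}\epsilon|\beta_\ell(\theta)|e^{\nu\ell}\le C\epsilon_0,\qquad\epsilon\|v_\theta-p\|_\infty\le C\epsilon_0H^{-1/2}.\tag{13}$$

Thus $\tilde\theta\in\mathcal O$ for small $\epsilon_0$ and large $H$.

**Step 2: the feedbacks are separated.** Put $f=v_{\tilde\theta}-v_\theta$. By (7), $\|f\|_\infty\le C\epsilon$. We claim that $\|f\|\ge c\epsilon$.

Let $z=F_\theta+bv_\theta$ and $\tilde z=F_{\tilde\theta}+(b+\epsilon)v_{\tilde\theta}$. Then $\tilde z-z=(b+\epsilon)f+\epsilon(v_\theta-p)$. Subtracting the two Bellman equations at their minimizers gives, for $\Delta=V_\theta-V_{\tilde\theta}$,

$$|\Delta+J_\theta-J_{\tilde\theta}-(G_\sigma\Delta)\circ z|\le C\big(|f|+\epsilon|v_\theta-p|\big).$$

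By Lemma 3, $\|W_\theta'-W_{\tilde\theta}'\|_\infty\le C(\|f\|+\epsilon\|v_\theta-p\|)$. Subtracting the two first-order conditions in (6) now yields

$$\epsilon\,\|W_\theta'\circ z\|\le C\big(\|f\|+\epsilon\|v_\theta-p\|\big).$$

The norm on the left is a positive constant, because $v_\theta\not\equiv0$. Since $\|v_\theta-p\|\to0$, the claim follows.

For large $H$, we have $|f|\le1$, and so $Y_\theta+Y_{\tilde\theta}\ge\frac14\sum_tf(x_t)^2$. By (5) and Azuma's inequality, there is $c_1>0$ such that, uniformly over policies,

$$\mathbb P_{\tilde\theta}(Y_\theta+Y_{\tilde\theta}\ge2c_1K)\to1.\tag{14}$$

**Step 3: a cheap policy cannot distinguish the models.** Fix a policy. Modify it so that it switches permanently to $v_\theta$ as soon as its proposed input would push the running sum $Y_\theta$ above $c_1K$. Under either model, the probability of no switch equals the probability that the original policy has $Y_\theta\le c_1K$.

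Since $s^2=\mathsf h(s)\max\{1,|s|\}$, the modified policy satisfies

$$\sum_t(u_t-v_\theta(x_t))^2\le CK\min\{B,K\}.$$

The transition means of the two models differ by $\epsilon(u_t-p(x_t))$. By (13), the relative entropy between the two laws under the modified policy is at most

$$C\epsilon^2K\min\{B,K\}+C\epsilon_0^2 .$$

The first term is at most $CB\epsilon_0^4H^{2\gamma_1-1}$ if $B<\infty$, and $C\epsilon_0^6H^{3\gamma_1-1}$ if $B=\infty$. As $\gamma_1\le\bar\gamma$, a small $\epsilon_0$ makes the total variation distance at most $1/4$.

Return to the original policy. If $\mathbb P_\theta(Y_\theta\le c_1K)\le1/2$, then $\mathbb E_\theta Y_\theta\ge c_1K/2$. Otherwise $\mathbb P_{\tilde\theta}(Y_\theta\le c_1K)\ge1/4$, and (14) gives $\mathbb E_{\tilde\theta}Y_{\tilde\theta}\ge c_1K/5$ for large $H$. Lemma 2 proves Theorem 2(b). □

*Proof of Corollary 1.* The threshold in Lemma 1 and the feedback $v_{\theta_0}$ do not depend on $A$ or $\nu$. By (9), $v=v_{\theta_0}$ satisfies $v^2=(1+v^2)\,s(ax+bv)^2$. If $v$ were entire, it would omit the values $\pm i$, and Picard's theorem would make it constant. Hence its maximal strip has a half-width $r_0\in(0,\infty)$. Take $\nu=r_0/\gamma_0$, and take $A$ small enough for (R). Then $r(\theta_0)=r_0$ and $\gamma(\theta_0)=\gamma_0$. □

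### C.5 Proof of Theorem 3

The policy $v_t=0$ costs at most $2qH$, which gives the upper bound. For the lower bound, normalize $\mu=1$, fix $g=0$ and $\sigma$, and draw $b$ uniformly from $[b_-,b_+]$. We may assume that the policy is deterministic and has finite expected cost. With $\lambda=a+bk$, the dynamics are $x_{t+1}=\lambda x_t+bv_t+w_t$. Here the constants do not depend on $q$. We take $q$ small and then $H$ large.

**Step 1: expansion of the regret.** For $|\omega|\ge c$, define

$$\Pi_\omega(x)=\sum_{j\ge0}\kappa_j(\omega)\cos(\omega\lambda^jx),\qquad\kappa_j(\omega)=\exp\Big(-\frac{\sigma^2\omega^2}2\sum_{i=0}^{j-1}\lambda^{2i}\Big).$$

These functions are uniformly bounded and satisfy $\Pi_\omega(x)=\cos\omega x+G_\sigma\Pi_\omega(\lambda x)$. Put $D_\omega(x,v)=G_\sigma\Pi_\omega(\lambda x+bv)-G_\sigma\Pi_\omega(\lambda x)$. Its first two derivatives in $v$ are uniformly bounded. Telescoping gives

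$$\mathbb E_b\sum_t\cos\omega x_t=O(1)+\mathbb E_b\sum_tD_\omega(x_t,v_t).\tag{15}$$

The expected cost is thus $qH+O(1)+\mathbb E_b\sum_t[\psi(v_t)-qD_1(x_t,v_t)]$. Let

$$f_b(x)=\partial_vD_1(x,0)=-b\sum_{j\ge1}\kappa_j(1)\lambda^{j-1}\sin(\lambda^jx).$$

For small $q$, the function $\psi-qD_1(x,\cdot)$ grows at least like $c\,\mathsf h$ away from its minimizer, as in Lemma 1. That minimizer is $qf_b(x)+O(q^2)$. Hence

$$\psi(v)-qD_1(x,v)\ge-\tfrac12q^2f_b(x)^2+c\,\mathsf h(v-qf_b(x))-Cq^3,$$

with equality up to $O(q^3)$ at $v=qf_b(x)$.

The function $f_b^2$ is a constant $\bar f_b$ plus an absolutely summable cosine series, whose frequencies $\lambda^i\pm\lambda^j$ are bounded away from zero. By (15),

$$\mathbb E_b\sum_tf_b(x_t)^2=H\bar f_b+O\Big(1+\mathbb E_b\sum_t|v_t|\Big).$$

Put $Y=\sum_t\mathsf h(v_t-qf_b(x_t))$. Since $|s|\le q+\mathsf h(s)/q$, we have $\sum|v_t|\le CqH+Y/q$. Comparison with the feedback $v=qf_b$ therefore gives

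$$\mathrm{Reg}_H\ge c\,\mathbb E_bY-Cq^3H-C.\tag{16}$$

It remains to show that $\mathbb EY\ge cq^2H$ under the prior. We may assume $\mathbb EY\le q^2H$, so that $\mathbb E\sum|v_t|\le CqH$.

**Step 2: the state explodes.** Strict convexity of $\psi$, its linear growth and $|\lambda|>1$ give $G_\sigma\psi(\lambda x)\ge\psi(x)+c_1$ for all $x$ and some $c_1>0$. Hence $\psi(x_{t+1})-\psi(x_t)$ is at least $c_1-b|v_t|$ plus a martingale difference of variance at most $\sigma^2$. With probability at least $3/4$, therefore,

$$\sum_t|v_t|\le CqH,\qquad\max_t|w_t|\le qH,\qquad|x_{\lfloor H/2\rfloor}|\ge c_1H/4 .$$

On this event, $|x_t|\ge c_1H/4$ implies $|x_{t+1}|\ge\lambda_1|x_t|$ for a constant $\lambda_1>1$. Fix $t\in[3H/4,H)$. Then $|x_t|\ge H^3$, and $|u_i|\le C(H+\lambda_1^{i-t}|x_t|)$ for $i<t$. Apply Markov's inequality to $\sum_{i<t}\lambda_1^{i-t}|w_i|$. With probability at least $1/2$, we obtain

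$$|x_t|\ge H^3,\qquad\sum_{i<t}u_i^2\le Cx_t^2,\qquad\Big|\sum_{i<t}u_iw_i\Big|\le C|x_t|.\tag{17}$$

**Step 3: the next phase cannot be predicted.** Condition on $x_0,\dots,x_t$, which fixes $v_t$. When $|x_t|\ge H^3$, divide $[b_-,b_+]$ into cells of length between $1/|x_t|$ and $2/|x_t|$. The log posterior density of $b$ is quadratic. Its second derivative is $-\sigma^{-2}\sum u_i^2$, and its first derivative at the true $b$ is $\sigma^{-2}\sum u_iw_i$. On (17), the true $b$ thus lies in a cell on which the posterior density varies by at most a constant factor.

Let $b_0$ be the left endpoint of a cell. Uniformly over cells and $\delta\in[0,1]$, as $H\to\infty$,

$$f_{b_0+\delta/|x_t|}(x_t)=-b_0\sum_{j\ge1}\kappa_j(1)\lambda^{j-1}\sin(\phi_j\pm jk\lambda^{j-1}\delta)+o(1).$$

Here $\lambda$ and $\kappa_j$ are evaluated at $b_0$, and $\phi_j=\lambda^jx_t$. As $b_0$, the sign and the phases vary freely, these series form a compact subset of $C[0,1]$. Each is entire in $\delta$ and has distinct nonzero frequencies with nonzero amplitudes, so none is constant on $[0,1]$. Their $L^2[0,1]$ distances from the constants are therefore bounded below.

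Since $f_b$ is bounded, it follows that $\mathbb E\,\mathsf h(v_t-qf_b(x_t))\ge cq^2$ for every $t\in[3H/4,H)$. Hence $\mathbb EY\ge cq^2H$. For small $q$, inequality (16) gives a Bayes regret of at least $cq^2H-C$. □
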